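\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\sqz}{\operatorname{sqz}}
\newcommand{\sspan}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}

\title{Exact recovery with SqueezeFit:\\A short proof by counting signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SqueezeFit is a semidefinite program, due to McWhirter, Mixon and Villar, that looks for a low-rank projection under which differently labeled points stay apart.
Their main theorem states that it recovers a planted projection in the presence of Gaussian noise.
This paper gives a short proof that uses neither duality nor conic integral geometry, and that removes a logarithmic factor from the hypothesis.
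The original statement needs one correction: a dimension appears where the number of contact vectors belongs.
We prove a stronger form of the corrected theorem, and we show that the uncorrected one is false.
\end{abstract}

\section{Introduction}

Deciding which class a signal belongs to can take far fewer measurements than reconstructing it.
This is the premise of \textbf{compressive classification}, which has been analyzed for manifolds~\cite{DavenportEtal:07}, for Gaussian mixtures~\cite{ReboredoRCR:16} and for ellipsoids~\cite{BandeiraMR:17}.
McWhirter, Mixon and Villar~\cite{MMV} proposed to learn the measurements from examples.
For labeled points $\mathcal{D}=\{(x_i,y_i)\}_{i\in\mathcal{I}}$ with $x_i\in\mathbb{R}^d$, write $\mathcal{Z}(\mathcal{D}):=\{x_i-x_j:y_i\neq y_j\}$.
Their \textbf{SqueezeFit} program with margin $\Delta>0$ is
\begin{equation}
\text{minimize}
\quad
\tr M
\quad
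\text{subject to}
\quad
z^\top Mz\geq\Delta^2~~\forall z\in\mathcal{Z}(\mathcal{D}),
\quad
0\preceq M\preceq I,
\tag{$\sqz(\mathcal{D},\Delta)$}
\end{equation}
and $\arg\sqz(\mathcal{D},\Delta)$ denotes its set of minimizers.
Their main theorem addresses the following question:
\begin{center}
\textit{How much irrelevant variation in the data can SqueezeFit ignore?}
\end{center}
Two terms from~\cite{MMV} make this precise.
Data is \textbf{$\Delta$-fixed} if some minimizer $M$ satisfies $M^{1/2}x_i=x_i$ for all $i$, and its \textbf{contact vectors} are the members of $\mathcal{Z}(\mathcal{D})$ of least length.

\begin{problem}[projection factor recovery under Gaussian noise]
\label{prob.model}
Let $\mathcal{D}_0=\{(x_i,y_i)\}_{i\in[a]}$ be $\Delta$-fixed, and suppose $T:=\sspan\{x_i\}_{i\in[a]}\subseteq\mathbb{R}^d$ has dimension $r\geq1$.
Write $\Pi$ for orthogonal projection onto $T$, and $\Pi_\perp:=I-\Pi$.
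Given independent $g_{it}\sim\mathcal{N}(0,\sigma^2\Pi_\perp)$, put
\[
\mathcal{D}:=\{(x_i+g_{it},y_i)\}_{i\in[a],t\in[b]}.
\]
For which $b$ and $\sigma$ is it likely that $\arg\sqz(\mathcal{D},\Delta)=\{\Pi\}$?
\end{problem}

This notation remains in force for the rest of the paper.
In addition, $\mathcal{Z}_0$ is the set of contact vectors of $\mathcal{D}_0$, and $\lambda$ is the smallest nonzero eigenvalue of $\sum_{z\in\mathcal{Z}_0}zz^\top$.
Theorem~14 in~\cite{MMV} (we refer to the arXiv version throughout) asserts recovery with probability at least $1-6|\mathcal{Z}_0|e^{-c_2b/48}$ whenever
\begin{equation}
\label{eq.printed}
b\geq\max\Big\{\frac{2}{c_2}(d-r),c_3\Big\},
\qquad
\frac{\lambda}{2r\sigma^2}\geq3c_1\Big(4+\frac{c_2}{2}\Big)\sqrt{\log b}.
\end{equation}
The universal constants $c_1,c_2,c_3>0$ come from Lemma~13 in~\cite{MMV}, whose statement forces $c_2\leq\frac12$ and whose proof takes $c_1=50$.

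This statement requires a correction.
When its proof estimates $\|\Pi_\perp A_\gamma\Pi_\perp\|_{2\to2}$, a sum with one term per contact vector is treated as though it had $r$ terms.
With the right count, the second condition in~\eqref{eq.printed} becomes
\begin{equation}
\label{eq.corrected}
\frac{\lambda}{2|\mathcal{Z}_0|\sigma^2}\geq3c_1\Big(4+\frac{c_2}{2}\Big)\sqrt{\log b}.
\end{equation}
No other proof can avoid a correction, since Example~\ref{ex.counter} shows that the printed statement is false for every choice of constants.
We prove the corrected theorem in full, with the right-hand side of~\eqref{eq.corrected} lowered to a constant (Theorem~\ref{thm.main}).
In particular, the factor $\sqrt{\log b}$ is unnecessary, which answers a question from Section~5 of~\cite{MMV}.

The only earlier proof we know is the one in~\cite{MMV}, and it builds a dual certificate.
The obstacle is the cross term in the constraint $(z+h)^\top M(z+h)\geq\Delta^2$, where $z$ is a contact vector and $h$ is noise.
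A certificate has to cancel this term for all $M$ at once, which calls for a nonnegative and nearly flat vector in the null space of a Gaussian matrix.
That vector is obtained from the approximate kinematic formula of~\cite{living}, after the statistical dimension of a certain cone is estimated by Sudakov minoration and bounds on spherical codes.
Our observation is that nothing needs to be canceled.
\textit{Look at $M$ first, and keep only the constraints whose cross term has the favorable sign.}
A count of sign patterns shows that a constant fraction of the constraints always survives, and adding these up gives both optimality and uniqueness.
The one result we quote is the textbook bound on the norm of a Gaussian matrix.

Several ingredients are borrowed.
The use of that norm bound, the pairing of $g_{it}$ with $g_{jt}$, and the statement of Lemma~\ref{lem.span} come from~\cite{MMV}.
Combining random signs with Schl\"afli's count of the regions cut out by hyperplanes is the method of Wendel~\cite{Wendel:62} and Cover~\cite{Cover:65}, and the variant that tolerates a fraction of wrong signs was studied by Venkatesh and Psaltis~\cite{VenkateshP:92}.
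Retaining a fraction of the sample that depends on the competitor is also the idea behind Mendelson's small-ball method~\cite{Mendelson:15}.

Section~\ref{sec.free} collects the deterministic facts we need.
Section~\ref{sec.suff} completes the proof of the recovery theorem.
Section~\ref{sec.nec}, on which that proof does not depend, gives a converse and the counterexample.
Section~\ref{sec.disc} lists some remaining questions.

\section{Model-free preliminaries}
\label{sec.free}

The next lemma is contained in Lemma~6 and Theorem~7 of~\cite{MMV}.
We prove it with a rank-one version of the perturbation used there.

\begin{lemma}
\label{lem.span}
The contact vectors of $\mathcal{D}_0$ have length $\Delta$ and span $T$.
\end{lemma}

\begin{proof}
By assumption, some $M\in\arg\sqz(\mathcal{D}_0,\Delta)$ acts as the identity on $T$.
Hence $M\succeq\Pi$, and $\|z\|^2=z^\top Mz\geq\Delta^2$ for all $z\in\mathcal{Z}(\mathcal{D}_0)$.
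Suppose a unit vector $v\in T$ is orthogonal to every such $z$ of length exactly $\Delta$.
Then $M-\epsilon vv^\top$ is feasible for small $\epsilon>0$: it lies between $0$ and $I$, the tight constraints are unaffected, and the finitely many others have slack.
This contradicts the minimality of $\tr M$.
\end{proof}

We will use a quantitative form of this spanning property.

\begin{definition}
\label{def.mu}
The \textbf{contact strength} of $\mathcal{D}_0$ is
\[
\mu:=\min\Big\{~\max_{z\in\mathcal{Z}_0}z^\top Wz~:~W\succeq0,~W=\Pi W\Pi,~\tr W=1~\Big\}.
\]
\end{definition}

Lemma~\ref{lem.span} gives $\sum_{z\in\mathcal{Z}_0}zz^\top\succeq\lambda\Pi$, and a maximum is at least an average, so
\begin{equation}
\label{eq.mu vs lambda}
\mu\geq\frac{\lambda}{|\mathcal{Z}_0|}>0.
\end{equation}
Also, for any $W\succeq0$, the matrix $\Pi W\Pi$ is either zero or can be rescaled to have unit trace, and so
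\begin{equation}
\label{eq.mu}
\max_{z\in\mathcal{Z}_0}z^\top Wz\geq\mu\tr(W\Pi).
\end{equation}
(The number $\mu$ is the value of the $E$-optimal design problem on $\mathcal{Z}_0$, see~\cite{Pukelsheim:93}, but we will not need this.)

\section{Projection factor recovery without a dual certificate}

\subsection{A sufficient condition}
\label{sec.suff}

All of the randomness in the proof is handled by one lemma, which we prove after the theorem.

\begin{lemma}
\label{lem.signs}
Let $P$ be an orthogonal projection of rank $m\leq b/4$, and draw $h_1,\ldots,h_b$ independently from $\mathcal{N}(0,\tau^2P)$.
With probability at least $1-3e^{-b/80}$, both of the following hold:
\begin{itemize}
\item[(i)]
For every vector $u$, more than $b/40$ of the indices $t\in[b]$ satisfy $u^\top h_t\leq0$.
\item[(ii)]
$\sum_{t\in[b]}h_th_t^\top\preceq3b\tau^2P$.
\end{itemize}
\end{lemma}

\begin{theorem}
\label{thm.main}
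In the setting of Problem~\ref{prob.model}, suppose
\[
b\geq4(d-r),
\qquad
\rho:=\frac{\mu}{2\sigma^2}\geq120.
\]
Then $\arg\sqz(\mathcal{D},\Delta)=\{\Pi\}$ with probability at least $1-3|\mathcal{Z}_0|e^{-b/80}$.
By~\eqref{eq.mu vs lambda}, the condition on $\rho$ holds whenever $\lambda/(2|\mathcal{Z}_0|\sigma^2)\geq120$.
\end{theorem}

To see that this contains the corrected Theorem~14 of~\cite{MMV}, note that $c_2\leq\frac12$ gives $2/c_2\geq4$ and $c_2/48<1/80$.
Furthermore, with $c_1=50$ and $b\geq2$, the right-hand side of~\eqref{eq.corrected} is at least $600\sqrt{\log b}>120$, while for $b=1$ the probability bound is vacuous.
(Any other $c_1>0$ would serve, with $c_3\geq e^{100/c_1^2}$.)
The same comparison shows that the printed hypothesis~\eqref{eq.printed} suffices when $|\mathcal{Z}_0|\leq5r\sqrt{\log b}$.
This includes the case that motivates~\eqref{eq.printed} in~\cite{MMV}, in which $\mathcal{Z}_0$ consists of an orthogonal basis and its negation.

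\begin{proof}[Proof of Theorem~\ref{thm.main}]
For each $z\in\mathcal{Z}_0$, fix $i,j$ with $y_i\neq y_j$ and $z=x_i-x_j$, and put $h_t=h_t(z):=g_{it}-g_{jt}$.
Then $z+h_t\in\mathcal{Z}(\mathcal{D})$, and $h_1,\ldots,h_b$ are independent with distribution $\mathcal{N}(0,2\sigma^2\Pi_\perp)$.
By a union bound, the conclusions of Lemma~\ref{lem.signs} hold for every $z\in\mathcal{Z}_0$ with the stated probability.
We work in this event.

The projection $\Pi$ annihilates the noise, so it is feasible by Lemma~\ref{lem.span}, and its trace is $r$.
Take any feasible $M$ with $\tr M\leq r$.
We must show that $M=\Pi$.
Put
\[
\alpha:=\tr\big((I-M)\Pi\big)=\|(I-M)^{1/2}\Pi\|_F^2,
\qquad
\beta:=\tr(M\Pi_\perp)=\|M^{1/2}\Pi_\perp\|_F^2.
\]
Since $\tr M=r-\alpha+\beta$, we have $0\leq\beta\leq\alpha$.

By~\eqref{eq.mu}, some $z\in\mathcal{Z}_0$ satisfies $z^\top(I-M)z\geq\mu\alpha$.
For this $z$, let $S:=\{t\in[b]:z^\top Mh_t\leq0\}$.
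Then each $t\in S$ satisfies
\[
z^\top z
=\Delta^2
\leq(z+h_t)^\top M(z+h_t)
\leq z^\top Mz+h_t^\top Mh_t,
\]
and so $\mu\alpha\leq h_t^\top Mh_t$.
Sum over $S$, and then apply Lemma~\ref{lem.signs}(ii) and $\rho\geq120$:
\[
|S|\cdot\mu\alpha
\leq\sum_{t\in[b]}h_t^\top Mh_t
\leq6b\sigma^2\beta
\leq\frac{b}{40}\cdot\mu\alpha.
\]
But $|S|>b/40$ by Lemma~\ref{lem.signs}(i) with $u=Mz$.
Hence $\alpha=0$, and therefore $\beta=0$.
That is, $M\Pi=\Pi$ and $M\Pi_\perp=0$, and so $M=\Pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.signs}]
There is nothing to prove if $\tau P=0$.
Otherwise, we rescale and pass to the range of $P$, so that the $h_t$ are standard Gaussian vectors in $\mathbb{R}^m$.

(i)
We recall two elementary counts.
First, $b$ hyperplanes cut $\mathbb{R}^m$ into at most $\sum_{j\leq m}\binom{b}{j}$ regions.
This follows by induction from Pascal's rule, since the last hyperplane adds one region for each piece into which the others cut it.
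Second, for $0<\theta\leq\frac12$,
\[
\sum_{j\leq\theta b}\binom{b}{j}\leq e^{bH(\theta)},
\qquad
H(\theta):=-\theta\log\theta-(1-\theta)\log(1-\theta),
\]
since each of these coefficients has weight at least $e^{-bH(\theta)}$ in $\sum_j\binom{b}{j}\theta^j(1-\theta)^{b-j}=1$.

Let $\epsilon\in\{\pm1\}^b$ be uniform and independent of the $h_t$.
By symmetry, it is enough to bound the probability that (i) fails for the vectors $\epsilon_th_t$.
Condition on the $h_t$, which are almost surely nonzero.
Failure means that some $u$ satisfies $\epsilon_tu^\top h_t>0$ for all but at most $b/40$ indices.
These inequalities are strict, so we may take $u$ to avoid the hyperplanes $h_t^\perp$.
Then $\epsilon$ differs in at most $b/40$ places from $(\operatorname{sign}u^\top h_t)_{t\in[b]}$, a pattern that depends only on the region containing $u$.
A union bound over regions shows that this has probability at most
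\[
2^{-b}\cdot\sum_{j\leq b/4}\binom{b}{j}\cdot\sum_{j\leq b/40}\binom{b}{j}
\leq e^{-b(\log2-H(1/4)-H(1/40))}
\leq e^{-b/80},
\]
where we used $\log2>0.693$, $H(1/4)<0.563$ and $H(1/40)<0.117$.

(ii)
By Corollary~5.35 in~\cite{Vershynin}, an $m\times b$ matrix $G$ with independent standard Gaussian entries satisfies $\|G\|_{2\to2}\leq\sqrt b+\sqrt m+\xi$ with probability at least $1-2e^{-\xi^2/2}$, for every $\xi\geq0$.
Let $G$ have columns $h_t$ and take $\xi=\sqrt b/5$.
Then $\sum_th_th_t^\top=GG^\top\preceq(1.7)^2bI\preceq3bI$ outside an event of probability at most $2e^{-b/50}$.
Adding the two failure probabilities gives the result.
\end{proof}

\subsection{A necessary condition}
\label{sec.nec}

The proof of the recovery theorem is now complete.
Next, we show that $\rho$ is the right notion of signal-to-noise ratio, whatever the shape of $\mathcal{D}_0$.

\begin{theorem}
\label{thm.converse}
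In the setting of Problem~\ref{prob.model}, let $n$ be the number of pairs $i<j$ with $y_i\neq y_j$ and $x_i-x_j\in\mathcal{Z}_0$.
If $m:=d-r\geq1$ and $\rho=\mu/(2\sigma^2)<1$, then
\[
\operatorname{Pr}\Big(\arg\sqz(\mathcal{D},\Delta)=\{\Pi\}\Big)\leq nb^2\big(\rho e^{1-\rho}\big)^{m/2}.
\]
\end{theorem}

To compare the two theorems, let $m\to\infty$ with $b\geq4m$ and $\log(ab)=o(m)$.
Since $n$ and $|\mathcal{Z}_0|$ are at most $a^2$, the probability of recovery tends to $1$ if $\rho\geq120$, and it tends to $0$ if $\rho$ is bounded by a constant less than $1$.
In this regime, the noise condition in Theorem~\ref{thm.main} is therefore optimal up to a constant factor.

\begin{proof}[Proof of Theorem~\ref{thm.converse}]
Let $W$ attain the minimum in Definition~\ref{def.mu}.
Choose $\epsilon\in(0,1)$ so small that $z^\top(\Pi-\epsilon W)z\geq\Delta^2$ for each of the finitely many $z\in\mathcal{Z}(\mathcal{D}_0)\setminus\mathcal{Z}_0$, and put
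\[
M:=\Pi-\epsilon W+\frac{\epsilon}{m}\Pi_\perp.
\]
Then $0\preceq M\preceq I$, $\tr M=r$ and $M\neq\Pi$, so recovery fails whenever $M$ is feasible.
Every member of $\mathcal{Z}(\mathcal{D})$ has the form $z+h$ with $z=x_i-x_j$, $y_i\neq y_j$ and $h=g_{is}-g_{jt}$.
If $z\notin\mathcal{Z}_0$, then $M$ meets the corresponding constraint by our choice of $\epsilon$.
If $z\in\mathcal{Z}_0$, then
\[
(z+h)^\top M(z+h)\geq\Delta^2-\epsilon\mu+\frac{\epsilon}{m}\|h\|^2,
\]
and so $M$ meets the constraint unless $Q:=\|h\|^2/(2\sigma^2)<\rho m$.
Here, $Q$ is $\chi^2$-distributed with $m$ degrees of freedom.
Markov's inequality with $\xi=(1/\rho-1)/2$ gives
\[
\operatorname{Pr}(Q<\rho m)
\leq e^{\xi\rho m}\,\mathbb{E}e^{-\xi Q}
=e^{\xi\rho m}(1+2\xi)^{-m/2}
=\big(\rho e^{1-\rho}\big)^{m/2}.
\]
Up to sign, there are at most $nb^2$ such vectors $z+h$, and a union bound finishes the proof.
\end{proof}

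\begin{example}[the printed hypothesis is insufficient]
\label{ex.counter}
Take $d=5$, $\Delta=1$, $b\geq2$, $n=b^9$ and $\sigma=b^4$.
Let $\mathcal{D}_0$ consist of the origin with one label and the points
\[
x_i=\big(\cos\tfrac{\pi i}{n},\sin\tfrac{\pi i}{n},0,0,0\big),
\qquad
i\in[n],
\]
with another.
The program $\sqz(\mathcal{D}_0,1)$ is feasible, and each feasible $M$ satisfies $x_i^\top(I-M)x_i\leq0$ and $I-M\succeq0$, whence $Mx_i=x_i$.
Thus $\mathcal{D}_0$ is $\Delta$-fixed with $r=2$.
Its contact vectors are the vertices of a regular $2n$-gon, so $\sum_{z\in\mathcal{Z}_0}zz^\top=n\Pi$ and
\[
\frac{\lambda}{2r\sigma^2}=\frac{b^9}{4b^8}=\frac{b}{4}.
\]
For any $c_1,c_2,c_3>0$, it follows that~\eqref{eq.printed} holds for all large $b$, and the asserted probability $1-12b^9e^{-c_2b/48}$ tends to $1$.
However, taking $W=\Pi/2$ in Definition~\ref{def.mu} gives $\mu\leq\frac12$, and so $e\rho\leq b^{-8}$.
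By Theorem~\ref{thm.converse} with $m=3$, the actual probability of recovery is at most $b^9\cdot b^2\cdot b^{-12}=1/b$.
\end{example}

In words, adding contact vectors can make $\lambda$ arbitrarily large, whereas the tolerance for noise is governed by $\mu$, which never exceeds $\Delta^2/r$ (take $W=\Pi/r$).

\section{Discussion}
\label{sec.disc}

We derived exact recovery for SqueezeFit from two properties of the noise: every closed halfspace bounded by a hyperplane through the origin contains a constant fraction of the sample, and the sample covariance is bounded.
Two questions remain.

First, where between $1$ and $120$ is the threshold for $\rho$, and how does it depend on $b/(d-r)$?
Our constants were chosen to cover every sample size and probability bound that Theorem~14 of~\cite{MMV} allows, and we did not optimize them further.

Second, what happens with few samples?
If $b\leq d-r$ and $\sigma>0$, then the vectors $h_t$ are almost surely linearly independent, so Lemma~\ref{lem.signs}(i) fails.
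Our argument therefore says nothing about approximate recovery when $b=1$, a problem posed in~\cite{MMV}.
It would be interesting to know whether selecting constraints by the sign of their cross terms can help there, perhaps by pooling nearby contact vectors.

\begin{thebibliography}{WW}

\bibitem{living}
D.\ Amelunxen, M.\ Lotz, M.\ B.\ McCoy, J.\ A.\ Tropp,
Living on the edge:\ Phase transitions in convex programs with random data,
Inform.\ Inference 3 (2014) 224--294.

\bibitem{BandeiraMR:17}
A.\ S.\ Bandeira, D.\ G.\ Mixon, B.\ Recht,
Compressive classification and the rare eclipse problem,
In: Compressed Sensing and its Applications, Birkh\"{a}user, 2017, 197--220.

\bibitem{Cover:65}
T.\ M.\ Cover,
Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition,
IEEE Trans.\ Electron.\ Comput.\ EC-14 (1965) 326--334.

\bibitem{DavenportEtal:07}
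M.\ A.\ Davenport, M.\ F.\ Duarte, M.\ B.\ Wakin, J.\ N.\ Laska, D.\ Takhar, K.\ F.\ Kelly, R.\ G.\ Baraniuk,
The smashed filter for compressive classification and target recognition,
Proc.\ SPIE 6498 (2007) 64980H.

\bibitem{MMV}
C.\ McWhirter, D.\ G.\ Mixon, S.\ Villar,
SqueezeFit:\ Label-aware dimensionality reduction by semidefinite programming,
arXiv:1812.02768

\bibitem{Mendelson:15}
S.\ Mendelson,
Learning without concentration,
J.\ ACM 62 (2015) Article 21.

\bibitem{Pukelsheim:93}
F.\ Pukelsheim,
Optimal Design of Experiments,
Wiley, 1993.

\bibitem{ReboredoRCR:16}
H.\ Reboredo, F.\ Renna, R.\ Calderbank, M.\ R.\ D.\ Rodrigues,
Bounds on the number of measurements for reliable compressive classification,
IEEE Trans.\ Signal Process.\ 64 (2016) 5778--5793.

\bibitem{VenkateshP:92}
S.\ S.\ Venkatesh, D.\ Psaltis,
On reliable computation with formal neurons,
IEEE Trans.\ Pattern Anal.\ Mach.\ Intell.\ 14 (1992) 87--91.

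\bibitem{Vershynin}
R.\ Vershynin,
Introduction to the non-asymptotic analysis of random matrices,
In: Compressed Sensing, Theory and Applications, Y.\ Eldar, G.\ Kutyniok (eds.),
Cambridge, 2012, 210--268.

\bibitem{Wendel:62}
J.\ G.\ Wendel,
A problem in geometric probability,
Math.\ Scand.\ 11 (1962) 109--111.

\end{thebibliography}
\end{document}
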